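# Logarithmic label complexity for almost every piecewise linear classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that active learning gives exponential savings on almost every piecewise linear classifier, under every distribution of bounded support. This includes ReLU networks of any depth, polytopes, and oblique decision trees. Fix an architecture, a density on its weights, and a confidence level. Then, whatever the data distribution, $O(\log 1/\epsilon)$ labels chosen from a pool of $\tilde O(1/\epsilon)$ points suffice for error $\epsilon$. The hidden constant does not depend on the distribution, the dependence on $\epsilon$ is optimal, and a single learner serves all architectures.

## 1 Introduction

An active learner is handed unlabeled data and pays for each label it requests. In the best cases it reaches error $\epsilon$ with about $\log 1/\epsilon$ labels, where a supervised learner needs about $1/\epsilon$.

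Dasgupta [7] showed that such savings depend on both the distribution and the target. He obtained them for homogeneous linear separators under distributions close to uniform. He also showed that among lines in the plane, targets needing $O(\log 1/\epsilon)$ labels coexist with targets needing $\Omega(1/\epsilon)$. Later positive results for rich classes have mostly avoided the bad examples by restricting the distribution. For neural networks under an arbitrary distribution, the best published bound we know of is $o(1/\epsilon)$ [1, 12].

We leave the distribution free, apart from bounded support, and ask how common the bad targets are. Call a classifier *polyhedral* if it is a Boolean combination of finitely many halfspaces. Our main result (Theorem 8) is that every polyhedral classifier becomes easy once its position is perturbed by a random affine map. With probability $1-\delta$ over the perturbation, any fixed set of $m$ points in the unit ball can be labeled without error using $\mathrm{poly}(1/\delta)\log m$ queries.

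An affine map of the input can be absorbed into the first layer of a network. It follows that a ReLU network with weights drawn from any density is learned with $O(\log 1/\epsilon)$ labels at any fixed confidence. Moreover, for every distribution and Lebesgue-almost every choice of weights, the error after $N$ labels is at most $\exp(-N^{1-o(1)})$ (Theorem 10). The distribution need not have a density, and may be supported on a curve or a fractal.

The difficulty lies at the corners of the decision boundary, where a label does not reveal which face produced it. We use an entropy argument to show that data over the interior of a face typically determines the signs of data near its rim. This permits a bootstrap. Knowing all the faces roughly, the learner can find points whose labels depend on only one face, and those points then locate every face much more precisely.

The constants are large, and depend on the dimension and on the shape of the target. The learner also does not certify its answer, which in general cannot be done with few labels [1, 7].

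## 2 Sample complexity bounds

### 2.1 Motivating examples

**Linear separators in $\mathbb{R}^2$**

Suppose the data is uniform on a circle. A line that cuts off an arc of mass $\epsilon$ takes $\Omega(1/\epsilon)$ labels to find [7]. But such a line is within $O(\epsilon^2)$ of being tangent. A learner that queries a few scattered points, sees only one label, and stops, is therefore seldom wrong about a randomly placed line. Our learner will make bets of this kind.

**A small network in $\mathbb{R}^3$**

Randomness in the target is not by itself enough. To see this we use an averaged form of the star argument of [7].

> $(*)$ Suppose a random target always differs from a fixed labeling $f$ somewhere in the pool, but differs at any given point with probability at most $p$. Then a learner making $N$ queries labels the whole pool correctly with probability at most $(N+1)p$.

Indeed, the real run departs from the run on $f$ with probability at most $Np$, and the output of the run on $f$ is correct with probability at most $p$.

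Now take $(w,b)$ uniform in $[0,1]^2$, and let the target be
$$\mathbf 1\big(x_3+\max(0,\;x_2-|x_1-w|)>b\big).$$
Its boundary is a plane with a ridge that widens from the vertex $(w,0,b)$. Let the pool consist of the $m=(r+1)^2$ points $(i/r,\,1/r,\,j/r)$, $0\le i,j\le r$.

A pool point can disagree with $\mathbf 1(x_3>b)$ only if $|x_1-w|<1/r$. Some point does disagree whenever the fractional part of $rb$ is below $1/2$. Applying $(*)$ for each such $b$ bounds the success probability by $1/2+(N+1)/r$. So success probability $3/4$ requires $\Omega(\sqrt m)$ labels.

Here the vertex moves within a plane, and the pool has been placed next to that plane. We will have to show that no pool can exploit the corners in this way when the target moves in all affine directions.

### 2.2 Basic definitions

Let $\mathcal X$ be the unit ball of $\mathbb R^n$, with $n\ge2$, and let $d=n+1$. A *pool* is a set $X\subset\mathcal X$ of at most $m$ points, where $m \ge 2$. Only pool points may be queried.

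Fix a polyhedral classifier $h:\mathbb R^n\to\{0,1\}$. The target is $h\circ T$, where $Tx=Mx+v$ is uniformly distributed over the affine maps with $\|M-I\|\le 1/10$ and $\|v\|\le 1/10$. In this section, constants in $O(\cdot)$ may depend on $h$ and $n$, and on nothing else.

Let $\ell_1,\dots,\ell_J$ be affine functions, with unit gradients $u_1,\dots,u_J$, whose zero sets are the distinct hyperplanes used by $h$. A *chamber* is a nonempty set obtained by prescribing a nonzero sign for each $\ell_j$. The classifier is constant on each chamber. Two chambers whose signs differ only at $j$ are separated by a set of the form
$$\Phi=\{y:\ \ell_j(y)=0,\ \ \operatorname{sign}\ell_i(y)=\sigma_i\text{ for all }i\ne j\}.$$
If the two chambers have different labels, we call $\Phi$ a *wall on hyperplane $j$*.

The *type* of $h$ consists of $J$, an integer $R\ge2+\max_j|\ell_j(0)|$, and the sign vectors of the chambers together with their labels. It determines the sign vectors of the walls. There are countably many types.

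The hyperplanes of the target are the zero sets of $g_j=\ell_j\circ T$. Identify affine functions with their coefficient vectors in $\mathbb R^d$. Then each $g_j$ lies in the ball $G$ of radius $R$ about the origin, and every member of $G$ is $R$-Lipschitz. Let $\mu$ be the uniform distribution on $G$.

The learner will keep, for each pool point, a *record*: an assignment of signs to some of the indices $1,\dots,J$. A wall is *live* for a record if its sign vector agrees with the record. In particular, the wall's own index must be unassigned. An index is live if some wall on its hyperplane is live.

**Lemma 1** *Let $y$ lie in a chamber that agrees with a given record, and let $U$ be the set of live indices.*

*(a) Among chambers that agree with the record, the label depends only on the signs indexed by $U$. Thus if $U=\emptyset$, the type and the record determine $h(y)$. If $U=\{j\}$, then together with $h(y)$ they determine the sign of $\ell_j(y)$.*

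*(b) If $|\ell_i(y)|\le\gamma$ for all $i\in U$, then for each $j\in U$ the point $y$ is within $O(\gamma)$ of a wall on hyperplane $j$.*

*Proof.* Let $\Pi$ be the open convex set defined by the recorded signs.

(a) Take two chambers in $\Pi$ with the same signs on $U$. Join them by a segment that crosses hyperplanes one at a time. The segment stays in $\Pi$ and crosses no hyperplane indexed by $U$. Any wall that it crossed would be live, so it crosses none, and the two labels agree. If $U=\{j\}$, a live wall shows that the two signs of $\ell_j$ give different labels.

(b) Take a live wall $\Phi$ on hyperplane $j$, with signs $\sigma_i$, and put
$$Q=\{y'\in\Pi:\ \ell_j(y')=0,\ \ \sigma_i\ell_i(y')>0\text{ for }i\in U\setminus\{j\}\}.$$
This set contains $\Phi$ and is open in hyperplane $j$. By (a), every point of $Q$ lying on no other hyperplane belongs to a wall. Such points are dense in $Q$.

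The closure of $Q$ is given by the corresponding weak inequalities, and $y$ violates each of them by at most $\gamma$. Hoffman's theorem [15] states that, for a fixed feasible system of linear inequalities, the distance to the solution set is at most a constant times the largest violation. Only finitely many systems arise from $h$, so the claim follows. ∎

### 2.3 Lower bounds

We are aiming for $\mathrm{poly}(1/\delta)\log m$ labels on bounded pools. The logarithm, the polynomial and the boundedness are all needed.

**Claim 2** *For each of the following statements there is a polyhedral $h$ for which it holds.*

*(a) Under some distribution, reaching error $\epsilon$ with probability $1/2$ takes $\log_2(1/\epsilon)-O(1)$ labels.*

*(b) For small $\delta$, labeling some pool correctly with probability $1-\delta$ takes $\Omega(\delta^{-(n-1)/2})$ labels.*

*(c) If pools may leave the unit ball, labeling some pool correctly with probability $1/2$ takes $\Omega(m)$ labels.*

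*Proof.* (a) Let $h=\mathbf 1(x_1>0)$, with data uniform on the diameter along the first axis. The target is a threshold whose location has bounded density. Given the pool and the learner's coins, $N$ labels allow at most $2^N$ outputs. Each is within $\epsilon$ of the target with probability $O(\epsilon)$.

(b) Let $h=\mathbf 1(x_1>1)$, and let the pool be a $\sqrt t$-net of the unit sphere. With probability $\Theta(t)$, the distance of the target hyperplane from the origin is between $1-2t$ and $1-t$. Given this, some pool point is positive. A particular point can be positive only if it is within $2\sqrt t$ of the unit normal, which has conditional probability $O(t^{(n-1)/2})$. Apply $(*)$ with $t$ a large multiple of $\delta$.

(c) Let $h=\mathbf 1(|x_2|<5)$. Place $m$ equally spaced points on the circle of radius $m$ about the origin in the $(x_1,x_2)$-plane. The function $(Tx)_2$ vanishes somewhere on the circle and is $1.1$-Lipschitz, so some pool point is positive. Each is positive with probability $O(1/m)$. Apply $(*)$. ∎

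### 2.4 Learning one wall

For a convex body $V\subset\mathbb R^d$ with centroid $c$, write $V^\lambda=c+\lambda(V-c)$. We use two classical facts.

- Every halfspace containing $c$ contains at least a $1/e$ fraction of the volume of $V$ [11].
- $c-V\subset d\,(V-c)$ [5].

Say that a point $x$ *cuts* $V$ if $g(x)$ takes both strictly positive and strictly negative values as $g$ ranges over $V$.

**Lemma 3** *Let $0<s<1$.*

*(a) If $x$ cuts $V^{1-s}$, then each sign of $g(x)$ accounts for at least an $s^d/e$ fraction of the volume of $V$.*

*(b) If $x$ does not cut $V$, then $g'(x)/g(x)\ge s/(d+1)$ for all $g,g'\in V^{1-s}$.*

*Proof.* (a) For some $f\in V$, the function $(1-s)f+sc$ vanishes at $x$. This function is the centroid of $(1-s)f+sV$, which is a subset of $V$ of relative volume $s^d$. Apply the first fact to that subset.

(b) Suppose without loss of generality that all members of $V$ are nonnegative at $x$. Then $c(x)>0$, and every $g\in V^{1-s}$ has $g(x)\ge s\,c(x)$. By the second fact $c-(g-c)/d\in V$, so also $g(x)\le(d+1)c(x)$. ∎

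Suppose we can obtain the sign of an unknown $g\in G$ at any point of a finite set $Y$. The following procedure ignores shallow cuts.

> function search$(Y,s)$
>
> 1. Set $V=G$.
> 2. While some $x\in Y$ cuts $V^{1-s}$: obtain the sign of $g(x)$, and intersect $V$ with the corresponding closed halfspace.
> 3. Return the centroid of $V$.

In our application, $Y$ will depend on $g$ in a complicated way, and the answer will have to be accurate on points outside $Y$. We now give a condition on $g$ that takes care of both issues.

A finite set $Z\subset\mathcal X$ divides $G$ into at most $(|Z|+1)^d$ convex bodies, called *cells*, according to the signs taken on $Z$. Write $C_Z(g)$ for the cell containing $g$, which is unique for almost every $g$. Let $Z\subset Z'$ and $0<s\le1/2$. Say that $g$ is *$s$-regular for $(Z,Z')$* if, with $C=C_Z(g)$:

- (R1) $g\notin D^{1+2(d+1)s}$ for every cell $D\ne C$ of $Z$;
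- (R2) $g\in C^{1-s}$;
- (R3) no point of $Z'$ cuts $C^{1-s/(6d)}$.

**Lemma 4** *Suppose $g$ is $s$-regular for $(Z,Z')$. For any finite $Y\supset Z$, the output $c$ of search$(Y,s)$ satisfies*
$$\kappa\le\frac{c(x)}{g(x)}\le\frac1\kappa\quad\text{for all }x\in Z',\qquad\text{where }\kappa=\frac{s}{6d(d+1)}.$$

*Proof.* The final body $V$ contains $g$, and no point of $Z$ cuts $V^{1-s}$. So $V^{1-s}$ lies in a single cell $D$ of $Z$. This cell contains both $c$ and $f=c+(1-s)(g-c)$. By the second fact above,
$$g=f+\frac{s}{1-s}(f-c)\ \in\ D+2s(D-D)\ \subset\ D^{1+2(d+1)s}.$$
Hence $D=C$, by (R1).

Put $\lambda=(1-s)/d$. The point $c'=c-\lambda(g-c)$ lies in $V^{1-s}\subset C$. Now $c$ is a convex combination of $c'$ and $g$ in which $g$ has weight $\lambda/(1+\lambda)\ge1/(3d)$. By (R2), both $g$ and $c$ lie in $C^{1-2a}$, where $a=s/(6d)$.

Let $W=C^{1-a}$. Then $g,c\in W^{1-a}$, and by (R3) no point of $Z'$ cuts $W$. Apply Lemma 3(b). ∎

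We will take $Z$ to be the data lying over a slightly shrunken wall, and $Z'$ the data over a slightly enlarged one.

Fix a wall $\Phi$ on hyperplane $j$ and a point $z\in\Phi$. Decompose the random map as
$$Tx=z+Sx+g_j(x)\,u_j,$$
where $S$ is an affine map into $u_j^\perp$. Thus $z+Sx$ is the projection of $Tx$ onto hyperplane $j$. For $w\in u_j^\perp$, let $\phi(w)$ be the largest of $0$ and the numbers $-(u_i\cdot w)/\ell_i(z)$, $i\ne j$. The function $\phi$ is Lipschitz and positively homogeneous. We have $z+w\in\Phi$ exactly when $\phi(w)<1$, and
$$\ell_i(z+w)/\ell_i(z)\ \ge\ 1-\phi(w)\qquad\text{for all }i\ne j.\tag{1}$$

**Lemma 5** *Fix a finite $X'\subset\mathcal X$, and numbers $0<s\le1/2$ and $t>0$. Let $L=d\ln(|X'|+1)$, and put*
$$Z=\{x\in X':\phi(Sx)\le e^{-t}\},\qquad Z'=\{x\in X':\phi(Sx)\le e^{t}\}.$$
*Except with probability $O(s+s^{-d}tL)$ over $T$, the function $g_j$ is $s$-regular for $(Z,Z')$ and $\mu(C_{X'}(g_j))\ge se^{-L}$.*

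*Proof.* The map $T\mapsto(g_j,S)$ is an affine bijection. So the law of $(g_j,S)$ is at most a constant times the uniform law on $G\times\Sigma$, for a suitable ball $\Sigma$ centered at the zero map. We may therefore assume that $g=g_j$ and $S$ are independent and uniform on $G$ and $\Sigma$.

Condition on $S$, which fixes $Z$ and $Z'$. Summing volumes over cells, (R1) fails with probability at most $(1+2(d+1)s)^d-1=O(s)$, and (R2) fails with probability at most $ds$. The cells of $X'$ with measure below $se^{-L}$ have total measure at most $s$.

For (R3), consider the entropy of the signs of $g$ on $Z$:
$$H(Z)=\mathbb E_g\ln\frac1{\mu(C_Z(g))}\ \in\ [0,L].$$
The variable $\ln\big(\mu(C_Z(g))/\mu(C_{Z'}(g))\big)$ is nonnegative and has mean $H(Z')-H(Z)$. If (R3) fails, then by Lemma 3(a) it is at least $(s/6d)^d/e$. By Markov's inequality, (R3) fails with probability $O(s^{-d})\,(H(Z')-H(Z))$.

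Now average over $S$. By homogeneity, the set $Z'$ obtained from $S$ equals the set $Z$ obtained from $e^{-2t}S$. The laws of $S$ and $e^{-2t}S$ are at total variation distance $1-e^{-2t\dim\Sigma}\le2tn^2$. Therefore
$$\mathbb E_S\,[H(Z')-H(Z)]\ \le\ 2tn^2L,$$
which completes the proof. ∎

The last step is the one that fails for the ridge of Section 2.1. There, a wall could not be dilated within its own plane.

### 2.5 Upper bound

Suppose for now that the type of $h$ is known. Pick a parameter $0<\alpha\le1/4$, and define scales
$$\gamma_k=\alpha^{q^{k+1}},\qquad q=2^{d+2}.$$
Let $K\ge2$ be the least integer with $\gamma_K\le\alpha/m$. For $2\le k\le K$, let $X_k$ be a maximal $\gamma_k^2$-separated subset of the pool, and put
$$s_k=\alpha\,2^{-\min(k,\,K-k)},\qquad L_k=d\ln(|X_k|+1).$$
Then $\sum_ks_k\le4\alpha$. Since $|X_k|\le(3/\gamma_k^2)^n$, we have $L_k=O(\ln1/\gamma_k)$. Also $s_k\ge\alpha^k$ and $q^{k-1}\ge2k(d+1)$, which gives
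$$\sqrt{\gamma_{k-2}}\ \le\ s_k^{\,d+1}.\tag{2}$$

The procedure below starts from guesses $c_1,\dots,c_J\in G$ for the functions $g_1,\dots,g_J$. We write $U_k(x)$ for the live indices of the record of $x$ at the end of stage $k$. Records only grow, so these sets only shrink.

> function label$(c_1,\dots,c_J)$
>
> Start with an empty record for each $x\in X$. For $k=0,1,\dots,K$:
>
> 1. If $k\ge2$, then for each $j$ replace $c_j$ by search$(Y_j,s_k)$, where
> $$Y_j=\{x\in X_k:\ j\text{ is assigned in the record of }x,\text{ or }U_{k-1}(x)=\{j\}\}.$$
> When search needs a sign, read it from the record if it is there. Otherwise query the label of $x$ and decode it as in Lemma 1(a). Allow each search at most $e\,s_k^{-d}(L_k+\ln1/s_k)$ steps.
> 2. For each $x\in X$ and each unassigned $j$ such that $k\le1$ or $j\in U_{k-2}(x)$: if $|c_j(x)|>\gamma_k^{3/2}$, enter the sign of $c_j(x)$ in the record of $x$.
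>
> Give each $x$ the label of a chamber that agrees with its record, or $0$ if there is none.

Records change only in step 2. We first bound the number of queries, whether or not the guesses are right.

**Lemma 6** *The procedure label makes $O(\alpha^{-d}\log(m/\alpha))$ queries.*

*Proof.* Stage $k$ makes $O(s_k^{-d}\ln1/\gamma_k)$ queries. Summing over stages gives at most a constant times
$$\alpha^{-d}\,\ln\frac1{\gamma_K}\ \sum_{k\le K}\Big(\frac{2^d}{q}\Big)^{K-k}.$$
The sum is less than $2$, and $\ln1/\gamma_K\le q^3\ln(m/\alpha)$. ∎

Next we show that guesses of a fixed precision, independent of $m$, are enough.

**Lemma 7** *Let $\alpha$ be small enough, depending only on $h$. With probability $1-O(\alpha)$ over $T$, every run of label whose guesses satisfy $\|c_j-g_j\|\le\gamma_1^2/2$ for all $j$ labels the whole pool correctly.*

*Proof.* Let $B\ge1$ be a constant depending only on $h$, to be fixed below. For each wall $\Phi$ and each $2\le k\le K$, apply Lemma 5 with $X'=X_k$, $s=s_k$ and $t=B\gamma_{k-2}$. Call the resulting sets $Z_{k,\Phi}$ and $Z'_{k,\Phi}$.

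Since $\gamma_k$ is a fixed power of $\gamma_{k-2}$, we have $tL_k=O(\sqrt{\gamma_{k-2}})$. By (2), each application fails with probability $O(s_k)$, for a total of $O(\alpha)$. In addition, except with probability $O(m\gamma_K)=O(\alpha)$,
$$|g_j(x)|>\gamma_K\qquad\text{for all }j\text{ and all }x\in X.\tag{3}$$
Assume from now on that none of these failures occurs.

We show by induction that, after stage $k$, the following hold for all $x\in X$ and all $j$.

- (I1) If $j$ is assigned in the record of $x$, it is assigned the sign of $g_j(x)$, and $|g_j(x)|\ge\gamma_k^2$.
- (I2) If $j\in U_k(x)$, then $|g_j(x)|\le\gamma_k$.
- (I3) If $j$ is unassigned, and the projection of $Tx$ onto hyperplane $j$ lies in a wall, then $|g_j(x)|\le\gamma_k$.

This will suffice. By (I2) and (3), every $U_K(x)$ is empty. The final labels are then correct by (I1) and Lemma 1(a).

Say that $c_j$ is *reliable at $x$* in stage $k$ if both of the following hold:

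- whenever $|c_j(x)|>\gamma_k^{3/2}$, the value $g_j(x)$ has the same sign and $|g_j(x)|\ge\gamma_k^2$;
- whenever $|g_j(x)|>\gamma_k$, we have $|c_j(x)|>\gamma_k^{3/2}$.

In stages $0$ and $1$ we have $|c_j(x)-g_j(x)|\le\gamma_1^2$ throughout $\mathcal X$. So every $c_j$ is reliable everywhere, and the three invariants follow. Now let $k\ge2$, and assume the invariants for earlier stages.

*The searches are accurate.* Let $\Phi$ be a wall on hyperplane $j$. By (I1) and Lemma 1(a), all signs passed to search are correct. Its body $V$ therefore always contains $C_{X_k}(g_j)$, whose measure is at least $s_ke^{-L_k}$. By Lemma 3(a), each step multiplies $\mu(V)$ by at most $1-s_k^d/e$. So the search finishes within its allowance.

We claim that $Z_{k,\Phi}\subset Y_j$. Take $x\in Z_{k,\Phi}$ with $j$ unassigned after stage $k-1$, and let $y$ be the projection of $Tx$ onto hyperplane $j$. Then $y\in\Phi$, so (I3) gives $\|Tx-y\|=|g_j(x)|\le\gamma_{k-1}$. For $i\ne j$ and $\alpha$ small, (1) gives
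$$|\ell_i(y)|\ \ge\ (1-e^{-B\gamma_{k-2}})\,|\ell_i(z)|\ >\ 2\gamma_{k-1}.$$
Hence $g_i(x)$ has the sign prescribed by $\Phi$, and $|g_i(x)|>\gamma_{k-1}$. By (I1) the wall $\Phi$ is live, and by (I2) no index other than $j$ is live. Thus $U_{k-1}(x)=\{j\}$, which proves the claim.

Lemma 4 now applies. With $\kappa=s_k/(6d(d+1))$, it gives
$$\kappa\le c_j(x')/g_j(x')\le1/\kappa\qquad\text{for all }x'\in Z'_{k,\Phi},\tag{4}$$
simultaneously for every wall $\Phi$ on hyperplane $j$.

*The estimates are reliable where they are used.* Suppose $j\in U_{k-2}(x)$. By the invariants for stage $k-2$ and Lemma 1(b), the point $Tx$ is within $O(\gamma_{k-2})$ of some wall $\Phi$ on hyperplane $j$. Pick $x'\in X_k$ with $\|x-x'\|\le\gamma_k^2$. Since $\phi$ is Lipschitz, $\phi(Sx')\le1+O(\gamma_{k-2})$. The constant here depends only on $h$, and we take $B$ to be at least this constant. Then $x'\in Z'_{k,\Phi}$, and (4) applies to it.

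Both $c_j$ and $g_j$ change by at most $R\gamma_k^2$ between $x$ and $x'$. By (2), for $\alpha$ small,
$$R\gamma_k^2\ \le\ \kappa\gamma_k^{3/2}/4.$$
If $|c_j(x)|>\gamma_k^{3/2}$, then $c_j(x')$, $g_j(x')$ and $g_j(x)$ all share its sign. Their magnitudes are at least $\gamma_k^{3/2}/2$, $\kappa\gamma_k^{3/2}/2$ and $\kappa\gamma_k^{3/2}/4\ge\gamma_k^2$ respectively. In the other direction, if $|g_j(x)|>\gamma_k$, then $|c_j(x')|\ge\kappa\gamma_k/2\ge2R\gamma_k^{3/2}$, and so $|c_j(x)|>\gamma_k^{3/2}$. Thus $c_j$ is reliable at $x$.

*The invariants persist.* Reliability gives (I1) at once. It also gives (I2), because an index in $U_k(x)$ belongs to $U_{k-2}(x)$ and was left unassigned in step 2.

For (I3), suppose $j$ is unassigned after stage $k$, and $Tx$ projects to a point $y$ of a wall $\Phi$ on hyperplane $j$. By (I3) for the previous stage, $\|Tx-y\|\le\gamma_{k-1}<\gamma_{k-2}^2$. Every index $i$ assigned by stage $k-2$ has $|\ell_i(Tx)|\ge\gamma_{k-2}^2$, so its recorded sign is also the sign of $\ell_i(y)$. Hence $\Phi$ was live after stage $k-2$, and $j\in U_{k-2}(x)$. Step 2 left $j$ unassigned, so reliability gives $|g_j(x)|\le\gamma_k$. ∎

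It remains to remove the guesses and the knowledge of the type.

**Theorem 8** *There is a deterministic algorithm that takes a pool and a budget $N$, makes at most $N$ queries, and has the following property. For every polyhedral $h$ there is a constant $A$ such that, for every pool of at most $m$ points in $\mathcal X$ and every $0<\delta<1$, if*
$$N\ \ge\ (A/\delta)^A\log m,$$
*then with probability at least $1-\delta$ over $T$ the algorithm returns the labels of $h\circ T$ on the entire pool.*

*Proof.* Given a list of labelings that includes the correct one, we can find it with fewer queries than the list has members. Simply query any point on which two survivors differ, and repeat.

For a given type and $\alpha$, run label from every $J$-tuple in a $(\gamma_1^2/2)$-net of $G$. There are $\alpha^{-O(1)}$ tuples. By Lemma 6, the runs cost at most $\alpha^{-O(1)}\log m$ queries, including one per run for the final selection. This worst-case cost is determined by the type, $\alpha$ and $m$.

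Number the types $1,2,\dots$. For type number $f$ and $\alpha=2^{-i}$, with $i\ge2$, perform these runs if their worst-case cost is at most $2^{-f-i}N$. Then select among all the labelings produced. The total cost is at most $N$.

Let $\alpha$ be the largest power of two below a sufficiently small multiple of $\delta$. For $A$ large enough, the runs for this $\alpha$ and the type of $h$ are performed. By Lemma 7, one of them is correct with probability at least $1-\delta$. ∎

To obtain a classifier, draw the pool from the data distribution $\mathbb P$ and label it by this algorithm. Then return a Boolean combination of as few halfspaces as possible that fits those labels.

**Corollary 9** *Let $h$ be polyhedral and let $\mathbb P$ be any distribution on $\mathcal X$.*

*(a) For $\epsilon,\delta\le1/2$, the learner reaches error $\epsilon$ on $h\circ T$, with probability $1-\delta$ over $T$ and the pool, using*
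$$\#\text{ unlabeled points}=O\Big(\frac1\epsilon\log\frac1{\epsilon\delta}\Big),\qquad \#\text{ labels}\le\delta^{-O(1)}\log\frac1\epsilon.$$
*The constants do not depend on $\mathbb P$.*

*(b) There is a choice of pool size, depending only on the budget $N$, such that for almost every $T$ the error is almost surely at most $\exp(-N^{1-o(1)})$.*

*Proof.* If the pool is labeled correctly, the output uses no more halfspaces than $h$ does. Boolean combinations of that many halfspaces have finite VC dimension. So, with probability $1-\delta$, every such combination that fits the pool has error $O(\log(m/\delta)/m)$ [4]. Together with Theorem 8, this gives (a).

For (b), round the budget down to a power of two, say $2^i$, and take $m=\lceil\exp(2^i/i^{\ln i})\rceil$. For all large $i$, Theorem 8 applies with $\delta=1/i^2$. These failure probabilities are summable. The claim follows from the Borel–Cantelli lemma and Fubini's theorem. ∎

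## 3 Examples

### 3.1 ReLU networks

Consider a family of classifiers of the form
$$h_\theta(x)=\Psi(Wx+b,\ \omega),\qquad\theta=(W,b,\omega)\in\mathbb R^p,\tag{5}$$
where $\Psi$ is a fixed Borel function and each $h_\theta$ is a Boolean combination of a bounded number of halfspaces.

Any ReLU network with a fully connected first layer and a thresholded output has this form. Here $(W,b)$ is the first layer, and $\omega$ collects the remaining weights. The network is affine on each of boundedly many polyhedra, so its positive set is polyhedral. Leaky ReLU, maxout and threshold units are covered for the same reason.

**Theorem 10** *Let $\{h_\theta\}$ be a family of the form (5).*

*(a) For every probability distribution $\nu$ with a density on $\mathbb R^p$, and every $\delta>0$, there is a constant $A$ with the following property. For every $\mathbb P$ on $\mathcal X$ and every $\epsilon\le1/2$, the learner reaches error $\epsilon$ using $A\log1/\epsilon$ labels and $(A/\epsilon)\log1/\epsilon$ unlabeled points, with probability at least $1-\delta$ over $\theta\sim\nu$ and the pool.*

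*(b) For every $\mathbb P$ on $\mathcal X$ and Lebesgue-almost every $\theta$, the error after $N$ labels is almost surely at most $\exp(-N^{1-o(1)})$.*

*Proof.* For $Tx=Mx+v$ we have $h_\theta\circ T=h_{\theta T}$, where $\theta T=(WM,\,Wv+b,\,\omega)$. For each $T$, the map $\theta\mapsto\theta T$ is linear and invertible.

Let $\nu'$ be the law of $\theta T$ when $\theta$ is a standard Gaussian independent of $T$. It is a mixture of nondegenerate Gaussians, and so has the same null sets as Lebesgue measure. By Corollary 9(b), applied to each $h_\theta$, the exceptional parameters in (b) form a $\nu'$-null set. This proves (b).

For (a), consider any sequence of pools and budgets with $N_i/\log m_i\to\infty$. Let $E_i$ be the set of parameters for which the $i$th pool is mislabeled. For each fixed $\theta$, Theorem 8 gives $\Pr_T(\theta T\in E_i)\to0$. By dominated convergence, $\nu'(E_i)\to0$. Since $\nu$ is absolutely continuous with respect to $\nu'$, also $\nu(E_i)\to0$.

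Consequently there is a constant $A'$ such that $N\ge A'\log m$ gives failure probability at most $\delta/2$ on every pool. Otherwise we could form a sequence contradicting the previous paragraph. The VC bound now finishes the proof, as in Corollary 9. ∎

### 3.2 Polytopes, trees, and polynomial inequalities

Any fixed Boolean function of $J$ halfspaces, with all coefficients free, is of the form (5). So Theorem 10 applies to convex polytopes, unions of polytopes, decision trees with oblique splits, and majority votes of such trees.

Curved boundaries can be handled by lifting. Fix a Boolean combination of polynomial inequalities of given degree, again with all coefficients free. Map each $x$ to its vector of nonconstant monomials, rescaled to lie in the unit ball. The inequalities become halfspaces. The lifted distribution may be supported on a variety of low dimension, but Theorem 10 makes no assumption about it. Both conclusions therefore hold for these semialgebraic classifiers.

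### 3.3 Bounded noise

Suppose the label of each point $x$ is flipped independently, with a probability that may depend on $x$ but is at most a known $\eta<1/2$. Each sampled point can be queried only once.

**Claim 11** *Under such noise, Theorem 10(a) holds for small $\epsilon$ with $O(\log(1/\epsilon)\log\log(1/\epsilon))$ labels and polynomially many unlabeled points. Here error means disagreement with the target.*

*Proof.* Partition space into cubes of side $m^{-2}$. For a fixed $h$, the probability over $T$ that a cube containing a pool point meets a target hyperplane is $O(1/m)$. By the argument of Theorem 10, the target is constant on each such cube with $\nu$-probability tending to $1$, uniformly over pools.

Only $O(m^{2n})$ cubes meet $\mathcal X$. So with probability $1-O(1/m)$, every cube containing a pool point has mass at least $m^{-2n-2}$.

Answer each of the $N$ queries by a majority vote over $O((1-2\eta)^{-2}\log(N/\delta))$ fresh points from the cube of the query. Polynomially many unlabeled draws supply these points with high probability. By Hoeffding's inequality, all the votes are correct with probability at least $1-\delta$. Rescaling $\delta$ completes the proof. ∎

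## 4 Related work and open problems

Exponential savings for linear separators are known under nearly uniform distributions [7, 8] and under log-concave ones [2]. Recently Sharma [18] obtained them for every distribution of full support that puts no mass on hyperplanes, using a pool whose size depends on the distribution. Friedman [9] treats smooth parametric classes under smooth densities. If queries may be synthesized, any finite set can be labeled by a halfspace with logarithmically many of them [16].

For guarantees that cover all distributions and all targets, the minimax label complexity is governed by the star number [14], which is infinite already for lines in the plane. Rates with distribution-dependent constants are characterized in [13]. Balcan, Hanneke and Vaughan [1] observed that a learner which need not certify its answer can do better, and we work in their model. Their general bound is $o(1/\epsilon)$, as are the bounds of [12] and, for targets drawn from a prior, of [20].

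Choosing queries by the volume of the version space goes back to [6, 8]. Gonen, Sabato and Shalev-Shwartz [10] combine this with prediction by a majority vote of the version space. Our search procedure follows that line of work, and its analysis uses the familiar principle that shallow cuts miss most of a convex body [3]. Kumar, Singla, Yue and Chen [17] give a logarithmic average-case bound for a single halfspace, with a pool in general position and a labeling chosen uniformly from the realizable ones. Perturbing a worst-case instance is the method of smoothed analysis [19]. Here a single affine map is applied, so the fine structure of the data is left intact.

The last section of [7] asks how bets on favored hypotheses might be combined with a search strategy. Our learner is one such combination. It bets against shallow cuts, and against information that is available only at the rims of walls.

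Several questions remain open. Our constant comes from an exhaustive search over initial guesses. Claim 2 shows that some large term is unavoidable, but that term might be additive, leaving $O(p\log1/\epsilon)$ as the leading cost for a network with $p$ weights. We also do not know whether the almost sure rate can be improved to $e^{-\Omega(N)}$. Finally, our argument needs each piece of the boundary to range over a full linear family. It does not cover networks with smooth activations.
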